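\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathscr{P}}

\begin{document}

\title{Efficient Design of Cover-Based Distributed Observers: A Conditionally Tight $3/2$-Power Law for Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cover-based distributed observer, an agent estimates only the subsystems with which it shares a connected cover set. The savings depend on the cover, and this paper studies how good a cover can be found in polynomial time. For a network of $N$ agents, let $D^*$ be the least achievable value of the largest local observer dimension, counted in subsystem states. We give a deterministic polynomial-time algorithm that attains $O((D^*)^{3/2}\log^3N)$ when the physical network is planar or has bounded degree, and $O((D^*)^{5/3}\log^3N)$ for every physical network. We then prove that the exponent $3/2$ cannot be lowered, assuming that 3SAT with $m$ clauses has no randomized algorithm with running time $2^{O(m^{0.99})}$. This lower bound matches the first guarantee up to a power of $\log N$. It holds even when the physical network is a tree, the physical and communication networks have maximum degree three, and their similarity tends to one. Under the same assumption, no polynomial-time algorithm can guarantee an average dimension below $2^{\sqrt{\log N}}$ on networks where an average of five is achievable.
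\end{abstract}

\section{Introduction}\label{sec1}

In a distributed observer, $N$ agents with partial measurements exchange estimates over a communication network. In the classical designs \cite{WangMorse,Han}, every agent reconstructs the state of the entire plant, so its observer grows with the plant.

Xu, Liu, and Shi \cite{XLS} proposed a way to avoid this growth. The agents are grouped into overlapping \emph{cover sets}, each connected in the communication network, so that any two physically coupled subsystems share a set. Each set runs an observer in which every member estimates every member. The dimension of a local observer is then proportional to the \emph{load} of its agent, which is the total size of the sets that contain the agent.

The cover in \cite{XLS} is built from shortest paths and improved by merging. Its stated quality guarantee is Pareto optimality, and its savings are linked to the similarity of the physical and communication networks. Pareto optimality, however, does not bound the distance from the best cover. Section \ref{sec2.2} gives networks on which that algorithm produces a load above $3N/4$, although a load of $4$ suffices. This leads to our question. If the best cover has maximum load $D^*$, what maximum load can a polynomial-time design guarantee?

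To our knowledge, neither an approximation guarantee nor a hardness result was known for this problem. The closest work concerns the $k$-forest problem, which asks for a cheap subgraph that connects $k$ of the given pairs, and the related dial-a-ride problem with vehicle capacity $k$. Both can be approximated within $\sqrt{k}$, up to logarithmic factors \cite{CR,GHNR}. Hajiaghayi and Jain \cite{HJ} reduced densest $k$-subgraph to $k$-forest. Chlamt\'a\v{c} \cite{Chl} recently improved the ratio for $k$-forest in terms of the number of nodes, and derived hardness in terms of $k$ from an average-case conjecture. For densest $k$-subgraph, the hardness factor in \cite{Man} is subpolynomial in $k$, while the nearly linear factor in \cite{MRS} rests on a planted clique hypothesis. The conditional hardness factors for dial-a-ride in \cite{ZX} are also subpolynomial.

Two difficulties separate these results from our question. The first is that a cover set charges its whole size to each of its members. An algorithm must therefore control size and congestion together, and one set may serve quadratically many physical edges. The second is that a cover has to serve \emph{all} physical edges. Hiding one good set is not enough for a lower bound. We have to hide a family of good sets that accounts for every edge.

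This paper makes three contributions. First, we give a deterministic polynomial-time algorithm with maximum load $O((D^*)^{3/2}\log^3N)$ on planar or bounded-degree physical networks, and $O((D^*)^{5/3}\log^3N)$ on all physical networks. The communication network can be any connected graph (Theorem \ref{thm1}). Second, assuming that 3SAT with $m$ clauses has no randomized $2^{O(m^{0.99})}$-time algorithm, we prove that the exponent $3/2$ is optimal. This holds even for physical trees of degree three that almost coincide with the communication network (Theorem \ref{thm2}). Finally, under the same assumption, we show that an achievable average load of $5$ does not allow a polynomial-time design to guarantee less than $2^{\sqrt{\log N}}$ (Corollary \ref{cor1}).

Section \ref{sec2} states the problem and the published results that we use. Section \ref{sec3} develops the algorithm, Section \ref{sec4} proves the lower bound, and Section \ref{sec5} concludes.

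\textit{Notations:} Logarithms have base $2$. For node weights $w$ and a node set $S$, $w(S)=\sum_{i\in S}w_i$. For an edge set $F$, $F[S]$ consists of the edges of $F$ with both ends in $S$. A node set is connected if it induces a connected subgraph; for sets of agents, this always refers to the communication network. $K_{k,k}$ is the complete bipartite graph, and $\mathbb{F}_8$ is the field with eight elements. A partial assignment $\alpha$ gives values to $|\alpha|$ bits, and $\alpha\subseteq\sigma$ means that the assignment $\sigma$ extends $\alpha$.

\section{Problem formulation}\label{sec2}

\subsection{Design objectives}\label{sec2.1}

The plant consists of $N\ge2$ subsystems
\begin{align}
\dot{x}_i=\sum_{j=1}^NA_{ij}x_j+B_iu_i,\qquad y_i=C_ix_i,
\end{align}
with $x_i\in\mathbb{R}^n$. The physical network $\cG_p=(\cV,\cE_p)$ joins distinct agents $i$ and $j$ when $A_{ij}\neq0$ or $A_{ji}\neq0$, and $\cN_i$ is the set of physical neighbors of $i$. The communication network $\cG_c=(\cV,\cE_c)$ is a simple undirected graph on the same agents. As in \cite{XLS}, their similarity is
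\begin{align*}
S_{pc}=\frac{2|\cE_c\cap\cE_p|}{|\cE_c|+|\cE_p|}.
\end{align*}

A \emph{cover} is a family of connected sets $\cO_1,\cO_2,\ldots$ such that every physical edge has both ends in one of them. This condition is symmetric in the two ends, so nothing is lost by ignoring the direction of a coupling. Let $\sP_i$ be the family of sets that contain $i$, and let $\cO(\sP_i)$ be their union. In the observer of \cite{XLS}, agent $i$ keeps one estimate of $x_j$ for each $\cO_p\in\sP_i$ and each $j\in\cO_p$. Its dimension is $nD(\sP_i)$, where
\begin{align}
D(\sP_i)=\sum_{\cO_p\in\sP_i}|\cO_p|
\end{align}
is the load of $i$. For any weights $w$,
\begin{align}\label{identity}
\sum_{i\in\cV}w_iD(\sP_i)=\sum_p|\cO_p|\,w(\cO_p).
\end{align}

Write $D_{\max}$ and $D_{\rm av}$ for the maximum and the average load of a cover, and $D^*$ for the minimum of $D_{\max}$ over all covers. The cover $\{\cV\}$ corresponds to the classical observer and gives $D^*\le N$. We have two objectives:

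1)~Compute in polynomial time a cover whose $D_{\max}$ is at most a fixed power of $D^*$, up to logarithmic factors.

2)~Determine the least such power for sparse physical networks.

Both questions concern only the two graphs, and our proofs do not use the stability analysis of \cite{XLS}. Every physical network is realized by a plant that meets the controllability and observability assumptions made there, for instance $\dot x_i=\sum_{j\in\cN_i}x_j+u_i$, $y_i=x_i$.

\subsection{An illustrative example}\label{sec2.2}

Take $q$ disjoint communication paths $a_i,c_i,d_i,b_i$. Add a hub $h$ linked to every $a_i$ and $b_i$, and one more agent $h'$ linked to $h$. Thus $N=4q+2$. The physical edges are $\{a_i,b_i\}$, $\{c_i,d_i\}$, and $\{h,h'\}$.

Every physical edge has a unique shortest communication path. The first stage of \cite[Algorithm 1]{XLS} therefore creates the sets $\{a_i,h,b_i\}$, $\{c_i,d_i\}$, and $\{h,h'\}$. The second stage merges only sets with at least two common agents, so it changes nothing. The hub has load $3q+2>3N/4$. This cover is Pareto optimal, because any cover that raises no load must contain all of its sets. Yet the sets $\{a_i,c_i,d_i,b_i\}$ and $\{h,h'\}$ form a cover with $D_{\max}=4$.

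\subsection{Assumptions and preliminary lemmas}\label{sec2.3}

\begin{assum}\label{as1}
$\cG_c$ is connected, and every agent has a physical neighbor.
\end{assum}

\begin{assum}\label{as2}
No randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{O(m^{0.99})}$.
\end{assum}

\begin{rem}
An agent without physical neighbors needs only a singleton set, so the second part of Assumption \ref{as1} is a convenience. Assumption \ref{as2} is used only for the lower bound. It is the randomized form, with a fixed exponent, of Manurangsi's Almost-Exponential Time Hypothesis \cite[Hypothesis 3 and Lemma 4]{Man}. The 2026 revision of that paper reports a refutation of the usual Exponential Time Hypothesis, by an algorithm that takes time $2^{O(v\log\log v/\sqrt{\log v})}$ on $v$ variables. Such a running time is compatible with Assumption \ref{as2}.
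\end{rem}

\begin{lem}[\cite{MR}, with the correction in \cite{KSS}]\label{quota}
Consider a connected graph on $N$ nodes with nonnegative node costs and profits, a root, and a feasible quota. A deterministic polynomial-time algorithm finds a connected set that contains the root and has profit at least the quota, and whose cost is $O(\log N)$ times the least cost of such a set.
\end{lem}

The rooted form follows from the unrooted one by adding more than the total profit to both the quota and the profit of the root.

\begin{lem}[{\cite{Dinur}; see \cite[Theorem 6]{Man}}]\label{pcp}
There are constants $\varepsilon_0>0$ and $d\in\mathbb{N}$ with the following property. A 3-CNF formula with $m$ clauses can be transformed in polynomial time into one with $M\le m(\log m)^{O(1)}$ clauses, in which each variable occurs in at most $d$ clauses. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, then every assignment violates at least $\varepsilon_0M$ of the new clauses.
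\end{lem}

\begin{lem}[\cite{GT}]\label{gt}
Let $\Omega$ be a finite set with positive weights $\omega$ and a symmetric relation $\sim$, which may be reflexive. For a graph $X$, let
\begin{align*}
Z(X)=\sum_\phi\prod_{u\in V(X)}\omega(\phi(u)),
\end{align*}
where $\phi:V(X)\to\Omega$ ranges over the maps with $\phi(u)\sim\phi(v)$ for all edges $\{u,v\}$. If $X$ is bipartite and $k$-regular and has $s$ vertices, then $Z(X)\le Z(K_{k,k})^{s/(2k)}$.
\end{lem}

\begin{lem}[\cite{Pyber}]\label{pyber}
A simple graph on $s\ge2$ vertices with no nonempty $k$-regular subgraph has $O(k^2s\log s)$ edges, where the implied constant is absolute.
\end{lem}

\section{Design of covers with guaranteed dimension}\label{sec3}

The algorithm adds one set at a time. It keeps the set $F\subseteq\cE_p$ of uncovered edges, and weights $w_i\ge1$ that grow exponentially with the current loads. This use of weights is standard; see, e.g., \cite{Young}. In view of (\ref{identity}), we define the \emph{price} of a set $\cO$ with $F[\cO]\ne\emptyset$ as
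\begin{align*}
\pi(\cO)=\frac{|\cO|\,w(\cO)}{|F[\cO]|}.
\end{align*}
The main task is to find a small set of low price.

\subsection{Candidate cover sets}\label{sec3.1}

We use two searches. The first is a node-weighted counterpart of the $\sqrt k$ bounds in \cite{CR,GHNR}. The second avoids the square root, but counts only edges that meet one physical neighborhood.

\begin{lem}\label{list}
There are a number $\beta=O(\log N)$, $\beta\ge1$, and a polynomial-time procedure that, given $F$ and rational weights $w$, lists connected sets with the following property. Let $S$ be connected, and let $k\ge1$ be an integer. In each case below, the list contains a set $\cO$ with
\begin{align}\label{twobudgets}
|\cO|\le\beta|S|,\qquad w(\cO)\le\beta w(S),
\end{align}
and with the stated number of edges.

1)~If $|F[S]|\ge k$, then $|F[\cO]|\ge\sqrt k$.

2)~If $S\supseteq\cN_v\cup\{v\}$ for some $v$, and at least $k$ edges of $F[S]$ have an end in $\cN_v$, then $|F[\cO]|\ge k$.
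\end{lem}

\begin{IEEEproof}
The procedure tries every agent $v$, all positive integers $k\le|F|$ and $\ell\le N$, and every power of two $W$ with $1\le W\le2w(\cV)$. It skips any call with an infeasible quota. Consider a trial with $\ell=|S|$ and $w(S)\le W<2w(S)$, and give node $u$ the cost
\begin{align*}
c_u=1/\ell+w_u/W .
\end{align*}
Then $c(S)\le2$, and every set of cost at most $\beta/2$ satisfies (\ref{twobudgets}). It therefore suffices to find sets of cost $O(\log N)$.

For 1), orient $F$ arbitrarily, fix $k$ edges of $F[S]$, and put $h=\lceil\sqrt k\rceil$. Say that $u$ is \emph{near} $v$ if some path from $v$ to $u$ costs at most $6h/k$, not counting the cost of $v$. We claim that, for some $v\in S$, at least $h$ of the fixed edges have their tails near $v$.

This is clear for $k=1$, so let $2\le h\le k$. Root a spanning tree of $S$. For each fixed edge, hang a marked leaf of cost zero from its tail. As long as at least $h$ marks remain, take a deepest node $v$ whose subtree has at least $h$ marks. This node is not a marked leaf, and each of its child subtrees has fewer than $h$ marks. Hence some of these subtrees together have between $h$ and $2h$ marks. Delete them, and keep $v$. There is at least one round, and fewer than $h$ marks remain at the end, so there are at least $k/(3h)$ rounds. The deleted parts are disjoint, so one of them costs at most $6h/k$. The node $v$ of that round proves the claim.

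Let the profit of $u$ be the number of edges of $F$ with head $u$ and tail near $v$. The set $S$ has profit at least $h$. Lemma \ref{quota}, with root $v$ and quota $h$, gives a set of cost $O(\log N)$ that contains the heads of $h$ such edges. Add cheapest paths from $v$ to their $h$ tails. The extra cost is at most $6h^2/k\le24$.

For 2), apply Lemma \ref{quota} twice with root $v$. In the first call, each member of $\cN_v$ has profit one, all other profits are zero, and the quota is $|\cN_v|$. For the second call, orient each edge of $F$ that meets $\cN_v$ so that its tail is in $\cN_v$. The profit of $u$ is the number of these edges with head $u$, and the quota is $k$. The set $S$ is feasible in both calls. The union of the two outputs is connected, costs $O(\log N)$, and contains at least $k$ edges of $F$.
\end{IEEEproof}

Let $\kappa$ be the degeneracy of $\cG_p$, that is, the least integer such that every nonempty subgraph has a node of degree at most $\kappa$. It is at most the maximum degree, and it is at most $5$ for planar graphs. Put
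\begin{align*}
\delta=\min\{\kappa,(D^*)^{1/3}\},\qquad \Psi=\delta^{1/2}(D^*)^{3/2}.
\end{align*}

\begin{lem}\label{price}
If $F\neq\emptyset$, the list of Lemma \ref{list} contains a set $\cO$ with $|\cO|\le\beta D^*$ and
\begin{align}\label{pricebound}
\pi(\cO)\le 2\beta^2\Psi\,w(\cV)/|F|.
\end{align}
\end{lem}

\begin{IEEEproof}
Fix an optimal cover, and assign each edge of $F$ to one of its sets that contains the edge. Within each set $S$, repeatedly delete a node that has at most $\delta$ remaining assigned edges, together with these edges. Call the deleted edges light and the others heavy.

Suppose first that at least half of $F$ is light. A set $S$ has $k_S\le\delta|S|\le\delta D^*$ light edges. By (\ref{identity}), $\sum_S|S|w(S)\le D^*w(\cV)$. Hence some $S$ with $k_S\ge1$ satisfies
\begin{align*}
|S|\,w(S)/k_S\le2D^*w(\cV)/|F|.
\end{align*}
Case 1) of Lemma \ref{list} increases this ratio by a factor of at most $\beta^2\sqrt{k_S}\le\beta^2\sqrt{\delta D^*}$, which gives (\ref{pricebound}).

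Now suppose that more than half of $F$ is heavy. Then $\delta<\kappa$, so $\delta=(D^*)^{1/3}$ and $\Psi=(D^*)^2/\delta$. For each agent $v$, let $S_v=\cO(\sP_v)$ in the optimal cover. This set is connected, contains $\cN_v\cup\{v\}$, and has at most $D^*$ members. Moreover, $u\in S_v$ if and only if $v\in S_u$. Therefore
\begin{align}\label{symm}
\sum_v|S_v|w(S_v)\le D^*\sum_uw_u|S_u|\le(D^*)^2w(\cV).
\end{align}
Let $k_v$ count the edges of $F[S_v]$ with an end in $\cN_v$. Consider a heavy edge assigned to $S$, and let $u$ be one of its ends. Then $u$ has more than $\delta$ physical neighbors $v$ in $S$. For each of them, $S\subseteq S_v$ and $u\in\cN_v$, so the edge is counted by $k_v$. Thus $\sum_vk_v\ge\delta|F|/2$. Together with (\ref{symm}), this yields a $v$ with $k_v\ge1$ and
\begin{align*}
|S_v|\,w(S_v)/k_v\le2\Psi w(\cV)/|F|.
\end{align*}
Case 2) of Lemma \ref{list} gives (\ref{pricebound}). In both cases, the size bound follows from (\ref{twobudgets}).
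\end{IEEEproof}

\subsection{Covering algorithm and its performance}\label{sec3.2}

Algorithm \ref{alg1} needs neither $D^*$ nor $\kappa$. It tries a geometric sequence of load scales $\Lambda$.

\begin{algorithm}[!t]
\caption{Cover selection with a dimension guarantee}
\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $\cG_p$ and $\cG_c$
\FOR{$\Lambda=1,2,4,\ldots$ with $\Lambda\le4\beta^2N^2$}
\STATE Start with no sets, $F=\cE_p$, and $w_i=1$ for all $i$;
\WHILE{$F\neq\emptyset$}
\STATE Compute the list of Lemma \ref{list};
\STATE Keep the sets with $|\cO|\le\Lambda$ and $F[\cO]\ne\emptyset$; if there are none, abandon this $\Lambda$;
\STATE Add a kept set $\cO$ of least price to the cover;
\STATE Multiply $w_i$ by $1+|\cO|/\Lambda$ for all $i\in\cO$;
\STATE Remove $F[\cO]$ from $F$;
\ENDWHILE
\ENDFOR
\STATE Return the completed cover with the least $D_{\max}$.
\end{algorithmic}
\end{algorithm}

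\begin{thm}\label{thm1}
Under Assumption \ref{as1}, Algorithm \ref{alg1} runs in deterministic polynomial time and returns a cover with
\begin{align*}
D_{\max}=O\left(\min\left\{\sqrt\kappa\,(D^*)^{3/2},\,(D^*)^{5/3}\right\}\log^3N\right),
\end{align*}
where $\kappa$ is the degeneracy of the physical network.
\end{thm}

\begin{IEEEproof}
For each $\Lambda$ there are at most $|\cE_p|$ steps, and a step at most doubles a weight. All weights are therefore rationals of polynomial bit length, and the running time is polynomial.

Since $D^*\le\Psi\le N^2$, one run has $2\beta^2\Psi\le\Lambda<4\beta^2\Psi$. By Lemma \ref{price}, it is never abandoned. Consider one of its steps, and put $f=|F[\cO]|/|F|$. By (\ref{pricebound}), the total weight increases by
\begin{align*}
|\cO|\,w(\cO)/\Lambda\le f\,w(\cV),
\end{align*}
while $|F|$ is multiplied by $1-f$. Hence $w(\cV)|F|$ never increases. It follows that $w(\cV)\le N|\cE_p|$ before the last step, and $w(\cV)\le2N|\cE_p|\le N^3$ after it.

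On the other hand, $1+z\ge2^z$ for $0\le z\le1$, so $w_i\ge2^{D(\sP_i)/\Lambda}$ at the end. Every load is thus at most $3\Lambda\log N=O(\Psi\log^3N)$.
\end{IEEEproof}

\begin{rem}
A cover set can contain on the order of $(D^*)^2$ physical edges, so the first search alone gives only the exponent $2$ in general. The improvement to $5/3$ comes from the symmetry used in (\ref{symm}): in a cover-based observer, $u$ estimates $v$ exactly when $v$ estimates $u$.
\end{rem}

\section{Lower bound for polynomial-time designs}\label{sec4}

We now turn a 3-CNF formula $\varphi$ with $m$ clauses into a pair of networks. Subsection \ref{sec4.1} masks the satisfying assignments of $\varphi$. Subsection \ref{sec4.2} builds a bipartite graph whose edges split into dense groups if $\varphi$ is satisfiable, and which is locally sparse otherwise. Subsection \ref{sec4.3} builds the networks, and Subsection \ref{sec4.4} bounds their loads. Asymptotic statements refer to $m\to\infty$, and $m$ is assumed to be large.

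\subsection{Masking the satisfying assignments}\label{sec4.1}

We need a random solution whose local statistics can be computed without knowing any solution. The idea of using zero knowledge to turn one solution into a covering family is due to Feige and Kilian \cite{FK}. The table below is a variant of the randomizing tableaux of \cite{DFKNS}.

\begin{lem}\label{mask}
From $\varphi$ one can construct in polynomial time a system of constraints on $L$ bits, where $m\le L\le m(\log m)^{O(1)}$, and an integer $\tau=\Theta(L)$. Each constraint involves at most $15$ bits, the bits are partitioned into blocks of bounded size, and the following hold.

1)~If $\varphi$ is unsatisfiable, every assignment violates $\tau$ constraints that involve pairwise disjoint sets of bits.

2)~For each partial assignment $\alpha$ that sets at most $60$ bits in every block, a rational number $\nu(\alpha)$ can be computed from $\varphi$ and $\alpha$ in time $2^{3|\alpha|}L^{O(1)}$. If $\varphi$ is satisfiable, there is a random assignment $\sigma$ that always satisfies all constraints and has $\Pr[\alpha\subseteq\sigma]=\nu(\alpha)$ for all such $\alpha$.
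\end{lem}

\begin{IEEEproof}
Apply Lemma \ref{pcp}. By taking disjoint copies and repeating literals, we may assume that $M\ge m$ and that each clause has three literals. Put $r=61(d+1)$, and identify $\mathbb{F}_8$ additively with $\mathbb{F}_2^3$.

Each variable $v$ receives a block of $r$ bits $\zeta_{v1},\ldots,\zeta_{vr}$, called shares. Their sum modulo two is read as the value of $v$.

Each clause receives a block called its table. It consists of elements of $\mathbb{F}_8$: a top row $z_{01},\ldots,z_{0r}$, and elements $z_{ij}$, $\xi_{ij}$, $\mu_i$ for $1\le i,j\le r$. Let the clause have variables $u,v,v'$, and let $b\in\mathbb{F}_2^3$ indicate its negated literals. With $\xi_{i,r+1}=\xi_{i1}$, its constraints are
\begin{align}
z_{0j}&=(\zeta_{uj},\zeta_{vj},\zeta_{v'j})+\mathbf{1}_{\{j=1\}}b,\label{top}\\
z_{ij}&=\mu_iz_{i-1,j}+\xi_{ij}+\xi_{i,j+1},\label{middle}\\
z_{rj}&=\mathbf{1}_{\{j=1\}}.\label{bottom}
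\end{align}
Each involves at most $15$ bits, and $L=\Theta(M)$.

By (\ref{top}), the sum $\eta=\sum_jz_{0j}$ is the vector of the three literal values. Summing (\ref{middle}) over $j$ and using (\ref{bottom}) gives $\mu_r\cdots\mu_1\eta=1$. A violated clause has $\eta=0$, so at least one of its constraints fails. Among $\varepsilon_0M$ violated clauses, one can greedily choose $\tau=\lceil\varepsilon_0M/(3d)\rceil$ with pairwise disjoint variables. This proves 1).

For 2), call a solution of (\ref{middle}) and (\ref{bottom}) a \emph{completion} of its top row. For given $\mu_i$ and given rows $i-1$ and $i$, equations (\ref{middle}) are solvable exactly when the sum of row $i$ is $\mu_i$ times the sum of row $i-1$. The solution is then unique once $\xi_{i1}$ is chosen. In particular, every top row with sum $\eta\ne0$ has a completion: take $\mu_1=1/\eta$, all other $\mu_i=1$, and all later rows equal to $(1,0,\ldots,0)$.

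If $\varphi$ is satisfiable, fix a satisfying assignment of the transformed formula. Choose the shares uniformly subject to having these values as their sums. Then complete the tables independently and uniformly. This defines $\sigma$.

Fix $\alpha$ and a table. Call column $j$ \emph{seen} if $\alpha$ sets a bit of some $z_{ij}$, $0\le i\le r$. Since $r>60$, there is an unseen column. There is also an index $i_0\in\{1,\ldots,r\}$ such that $\alpha$ sets no bit of $\mu_{i_0}$ or of any $\xi_{i_0j}$. Let $z_0$ and $z_0'$ be top rows that agree in the seen columns and have nonzero sums $\eta$ and $\eta'$. Transform a completion of $z_0$ as follows:
\begin{itemize}
\item for $0\le i<i_0$, add $\mu_i\cdots\mu_1(z_0'-z_0)$ to row $i$;
\item replace $\mu_{i_0}$ by $\mu_{i_0}\eta/\eta'$;
\item keep $\xi_{i_01}$, and solve (\ref{middle}) for the other $\xi_{i_0j}$.
\end{itemize}
The last step is possible because the row sums match. The result is a completion of $z_0'$, and exchanging $z_0$ and $z_0'$ gives the inverse map. No bit set by $\alpha$ changes.

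Hence the probability that a uniform completion agrees with $\alpha$ on this table depends only on the seen entries of the top row. It can be computed in constant time, by extending these entries to any row with nonzero sum and enumerating the completions.

Let $T$ consist of the shares that are set by $\alpha$ or enter a seen column through (\ref{top}). Then $|T|\le3|\alpha|$. At most $60(d+1)<r$ shares of any variable lie in $T$, so the shares in $T$ are independent and uniform under $\sigma$. For each assignment of $T$ that agrees with $\alpha$, multiply the above probabilities over all tables. Define $\nu(\alpha)$ as $2^{-|T|}$ times the sum of these products. This computation is possible for every $\varphi$, and it gives $\Pr[\alpha\subseteq\sigma]$ when $\varphi$ is satisfiable.
\end{IEEEproof}

\subsection{Dense edge groups versus local sparsity}\label{sec4.2}

With $L$ and $\tau$ from Lemma \ref{mask}, set
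\begin{align*}
\rho&=\big(2^{\lceil(\log L)/60\rceil}-1\big)^{-1}=\Theta(L^{-1/60}),\\
g&=\rho^{15}\tau=\Theta(L^{3/4}),\\
k&=\lceil3L/g\rceil=\Theta(L^{1/4}),\\
t&=2^{\lfloor g/(20k)\rfloor}=2^{\Theta(\sqrt L)}.
\end{align*}
The graph of partial assignments used next, and the count of its copies of $K_{k,k}$, are adapted from Manurangsi \cite{Man}. Subsampling this graph goes back to \cite{Chal}. We add two steps. Lemma \ref{mask} accounts for every edge in the satisfiable case, and Lemmas \ref{gt} and \ref{pyber} give local sparsity in the other case.

\begin{lem}\label{gap}
There is a randomized procedure with running time $2^{O(L^{59/60})}$ that either rejects $\varphi$ or outputs a bipartite graph $H$, with edge set $E$, for which
\begin{align}\label{R}
R=\lfloor L^2|E|/t^2\rfloor\ge1 .
\end{align}
With probability $1-o(1)$, the following hold.

1)~If $\varphi$ is satisfiable, the procedure does not reject. Moreover, $E$ can be partitioned into at most $R$ groups, each of which touches at most $2t$ vertices on either side.

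2)~If $\varphi$ is unsatisfiable and is not rejected, then any $s\le t^3$ vertices of $H$ span at most $L^2s$ edges.
\end{lem}

\begin{IEEEproof}
\emph{Construction.} Give a partial assignment $\alpha$ the weight
\begin{align*}
\omega(\alpha)=\rho^{|\alpha|}(1-\rho)^{L-|\alpha|}.
\end{align*}
The total weight is $(1+\rho)^L$, and the restrictions of any one full assignment have total weight $1$. Call $\alpha$ \emph{valid} if it violates no constraint all of whose bits it sets. Call it \emph{safe} if $|\alpha|\le4\rho L$ and it sets at most $60$ bits in every block. Write $\alpha\sim\alpha'$ if the two agree wherever both are defined.

Put $Q=\lceil t(1+\rho)^L\rceil$ and $J=\lceil2\log Q\rceil=O(\rho L)$. Take $Q$ left and $Q$ right vertices. Give each vertex $a$ an independent label $\alpha_a$ with distribution $\omega/(1+\rho)^L$. Fair coins suffice, because $\rho/(1+\rho)$ is a power of two. In the graph $H_0$, a left vertex $a$ and a right vertex $b$ are adjacent if their labels are valid, $\alpha_a\sim\alpha_b$, and $\alpha_a\cup\alpha_b$ is safe. For such an edge $e$, let $\nu(e)=\nu(\alpha_a\cup\alpha_b)$.

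For $1\le j\le J$, let $E_j=\{e:\nu(e)>2^{-j}\}$. If some $j$ satisfies
\begin{align}\label{level}
|E_j|\ge2^jt^2/(20J),
\end{align}
output the graph $H$ formed by one such $E_j$, without isolated vertices. Otherwise reject. Since $20J^2\le L^2$, inequality (\ref{level}) implies $R\ge2^jJ$. The running time is $2^{O(\rho L)}$.

\emph{Satisfiable case.} Fix a full assignment. On either side, the number of labels that it extends is binomial with mean in $[t,t+1]$. Apply the Chernoff bound and take a union bound over the $2^L$ assignments. With probability $1-o(1)$, all these numbers lie in $[t/2,2t]$.

Suppose that a fixed assignment extends both $\alpha_a$ and $\alpha_b$. Conditionally on this event, their union sets each bit independently with probability at most $2\rho$. It is therefore unsafe with probability at most
\begin{align*}
O(L\rho^{61})+\exp(-\Omega(\rho L))=o(1).
\end{align*}
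So the expected number of left--right pairs that the assignment extends, and whose union is unsafe, is $o(t^2)$. Average this number over the random solution $\sigma$ of Lemma \ref{mask}. By Markov's inequality, the average is at most $t^2/8$ with probability $1-o(1)$ over the labels.

Fix labels with both properties. Restrictions of $\sigma$ are valid and agree with each other. The sum of $\nu(e)$ over the edges of $H_0$ is the expected number of edges whose two labels are extended by $\sigma$. Hence
\begin{align*}
\sum_e\nu(e)\ge t^2/4-t^2/8=t^2/8 .
\end{align*}
Edges with $\nu(e)\le2^{-J}$ contribute at most $Q^22^{-J}\le1$. It follows that $\sum_{j=1}^J2^{1-j}|E_j|\ge t^2/10$, so (\ref{level}) holds for some $j$.

For the $j$ chosen by the procedure, draw $2^jJ\le R$ independent copies of $\sigma$. For an edge of $E_j$, the probability that no copy extends both of its labels is at most $\exp(-J)<Q^{-2}$. Some choice of the copies therefore serves every edge. Group the edges by the first copy that serves them. Each group touches at most $2t$ vertices on either side, which proves 1).

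\emph{Unsatisfiable case.} Apply the notation of Lemma \ref{gt} to the set $\Omega$ of valid partial assignments. We first bound $Z(K_{k,k})$. In a labeling counted by $Z(K_{k,k})$, every bit has at least one of four types:
\begin{itemize}
\item no right label sets it;
\item no left label sets it;
\item every label that sets it gives it the value $0$;
\item every label that sets it gives it the value $1$.
\end{itemize}
Call the first two types one-sided. Fix one of the $4^L$ choices of types. Let $\omega_{\rm l}$ and $\omega_{\rm r}$ be the total weights of the valid labels that it permits on the left and on the right. This choice contributes at most $(\omega_{\rm l}\omega_{\rm r})^k$.

If validity is ignored, $\omega_{\rm l}\omega_{\rm r}$ factors over the bits. A one-sided bit contributes $(1+\rho)(1-\rho)=1-\rho^2$, and any other bit contributes $1$. Extend the values prescribed by the last two types to a full assignment, and take $\tau$ disjoint constraints that it violates. Impose validity only for these constraints, and only on the left label. The resulting upper bound factors over these constraints and the remaining bits.

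A constraint with a one-sided bit contributes at most $1-\rho^2$. For any other chosen constraint, the left label cannot set all of its bits, so it contributes at most $1-\rho^{15}$. Thus $\omega_{\rm l}\omega_{\rm r}\le(1-\rho^{15})^\tau\le\exp(-g)$. Since $gk\ge3L$,
\begin{align*}
Z(K_{k,k})\le4^L\exp(-gk)\le\exp(-gk/2).
\end{align*}
By Lemma \ref{gt}, $Z(X)\le\exp(-gs/4)$ for every $k$-regular bipartite graph $X$ on $s$ vertices.

Now count the $k$-regular subgraphs of $H_0$ on $s$ vertices. There are at most $Q^s$ choices for the vertices, and at most $s^{ks/2}$ choices for the graph $X$ on them. Each is present with probability at most $(1+\rho)^{-Ls}Z(X)$. For $s\le t^3$, the expected number is therefore at most
\begin{align*}
\left(2t\cdot t^{3k/2}\exp(-g/4)\right)^s\le\left(2\exp(-g/8)\right)^s,
\end{align*}
where we used $t^{5k/2}\le\exp(g/8)$. The sum over $s\ge1$ is $o(1)$. With probability $1-o(1)$, then, $H_0$ has no $k$-regular subgraph on at most $t^3$ vertices. By Lemma \ref{pyber}, any $s\le t^3$ vertices span $O(k^2s\log t)=O(Ls)$ edges. Since $H\subseteq H_0$, this proves 2).
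\end{IEEEproof}

\subsection{Construction of the networks}\label{sec4.3}

The following graph, called a \emph{switch}, allows us to keep all degrees at most three.

\begin{lem}\label{switch}
For each $q\ge1$, one can construct in polynomial time a connected graph with $O(q\log(2q))$ nodes and maximum degree three, which has $q$ designated ports of degree two. For any disjoint nonempty sets $P_1,P_2,\ldots$ of ports, there are disjoint connected sets $Y_i\supseteq P_i$ with $|Y_i|=O(|P_i|\log(2q))$.
\end{lem}

\begin{IEEEproof}
Take the least $h\ge1$ with $2^h\ge q$. The Bene\v{s} network has $2h+1$ levels of $2^h$ nodes. Its inputs and outputs have degree two, and its other nodes have degree four. It realizes every bijection from inputs to outputs by node-disjoint paths with one node in each level \cite[Section 3.2]{Leighton}.

Use $q$ inputs as ports, and join the outputs by a path. Route each $P_i$ to consecutive outputs, and let $Y_i$ be the union of its routes. Finally, split each node of degree four into two adjacent nodes of degree three, and keep both in any set that contained the original node.
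\end{IEEEproof}

Let $H$ and $R$ come from Lemma \ref{gap}, and put $D=Lt^2$. Each attachment below uses a separate port.

\textbf{Step 1:}~Give each vertex $a$ of $H$ a local switch with $2\deg(a)$ ports. Give each side of $H$ a main switch with $|E|+R$ ports.

\textbf{Step 2:}~For each edge $e\in E$ and each end $a$ of $e$, attach a new node, called a \emph{terminal}, to the local switch of $a$. Also join that switch to the main switch of the same side by a path of $t$ new nodes, called a \emph{leg} of $a$.

\textbf{Step 3:}~Join the two main switches by $R$ paths of $t^2$ new nodes each, called \emph{bridges}.

By (\ref{R}), $|E|\le Rt^2$. Also, $\log(|E|+R)=o(L)$. So far there are thus $O(Rt^3)$ nodes.

\textbf{Step 4:}~Attach a path to one left terminal, so that the total number of nodes is $N=RD^2=RL^2t^4$. This completes $\cG_c$.

\textbf{Step 5:}~The right terminals are leaves of $\cG_c$. Take a spanning tree of the rest of $\cG_c$, and for each $e\in E$ add an edge between the two terminals of $e$. This is $\cG_p$.

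The network $\cG_p$ is a tree, both networks have maximum degree three, and Assumption \ref{as1} holds. Both networks contain the path of Step 4, which has all but $O(N/t)$ of the nodes. Hence $S_{pc}=1-O(1/t)$.

The legs make a cover set pay for each vertex of $H$ that it touches, as in the reduction of \cite{HJ}. The bridges collect these payments on a small number of agents.

\subsection{The limit of dimension reduction}\label{sec4.4}

\begin{thm}\label{thm2}
Let Assumption \ref{as2} hold. No randomized polynomial-time algorithm, given networks on $N$ agents and an integer $D\ge2^{\sqrt{\log N}}$, distinguishes the following cases with error probability at most $1/3$ for all large $N$.

1)~Some cover has $D_{\max}\le D$ and $D_{\rm av}\le5$.

2)~Every cover has
\begin{align*}
D_{\max}\ge\frac{D^{3/2}}{\log^{12}N}\quad\text{and}\quad D_{\rm av}\ge2^{\sqrt{\log N}}.
\end{align*}
This remains true when Assumption \ref{as1} holds, $\cG_p$ is a tree, both networks have maximum degree three, and $S_{pc}\ge1-2^{-\sqrt{\log N}}$.
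\end{thm}

\begin{IEEEproof}
Use the networks of Subsection \ref{sec4.3}. We have $t\le N\le2^{O(L^{59/60})}$ and $\log t=\Theta(\sqrt L)$. Consequently,
\begin{align}\label{scales}
L=O(\log^2N),\qquad t/L^6\ge2^{\sqrt{\log N}}.
\end{align}
In particular, $D$ and $S_{pc}$ satisfy the stated bounds.

Suppose that conclusion 1) of Lemma \ref{gap} holds. We form one cover set for each group. Take the at most $8t^2$ terminals of the group, and a bridge used by no other group. For each of the at most $4t$ vertices that the group touches, take one leg of that vertex that was created for an edge of the group. These pieces are disjoint for different groups, and those of one group are attached to $O(t^2)$ ports.

Inside every switch, connect the ports of each group by Lemma \ref{switch}. We obtain at most $R$ disjoint connected sets, each of size
\begin{align*}
O\big(t^2\log(2|E|+2R)\big)\le D-6 .
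\end{align*}
They cover the physical edges between terminals. Every other physical edge is a communication edge, and we cover it by its own two-element set. These sets add at most $6$ to any load. Thus $D_{\max}\le D$, and (\ref{identity}) gives $ND_{\rm av}\le RD^2+4N=5N$. This is case 1).

Suppose instead that conclusion 2) of Lemma \ref{gap} holds, and take any cover. Assign each $e\in E$ to a set that contains its two terminals. Consider a set $\cO$ that receives $k_\cO\ge1$ edges, and let these edges touch $s_\cO$ vertices of $H$. A communication path between the terminals of an edge $\{a,b\}$ passes through a whole leg of $a$, a whole bridge, and a whole leg of $b$. Hence $\cO$ contains a bridge, and
\begin{align}\label{size}
|\cO|\ge\max\{ts_\cO,\;t^2,\;k_\cO\}.
\end{align}
If $|\cO|\le t^3$, then $s_\cO\le t^3$ and $k_\cO\le L^2s_\cO$, so that
\begin{align}\label{peredge}
|\cO|\ge t\,k_\cO/L^2 .
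\end{align}

If some set has more than $t^3$ members, then $D_{\max}>t^3$. Otherwise, choose one node on each bridge. By (\ref{peredge}) and (\ref{R}), the loads of these $R$ nodes add up to at least $t|E|/L^2\ge Rt^3/L^4$. In both cases,
\begin{align*}
D_{\max}\ge t^3/L^4=D^{3/2}/L^{11/2}.
\end{align*}

For the average, every set that receives an edge satisfies $|\cO|^2\ge t^3k_\cO/L^2$. This follows from (\ref{size}) and (\ref{peredge}) if $|\cO|\le t^3$, and from (\ref{size}) otherwise. By (\ref{identity}),
\begin{align*}
D_{\rm av}\ge\frac{t^3|E|}{L^2N}\ge\frac{Rt^5}{L^4\cdot RL^2t^4}=\frac{t}{L^6}.
\end{align*}
Together with (\ref{scales}), these bounds give case 2).

Finally, suppose that a polynomial-time algorithm distinguishes the two cases, and reduce its error to $1/10$ by repetition. Given $\varphi$, run the procedure of Lemma \ref{gap}. If it rejects, answer that $\varphi$ is unsatisfiable. Otherwise, build the networks and run the algorithm. This decides $\varphi$ with error probability at most $1/10+o(1)$, in time $2^{O(L^{59/60})}$. Since $L\le m(\log m)^{O(1)}$ and $59/60<0.99$, this contradicts Assumption \ref{as2}.
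\end{IEEEproof}

\begin{cor}\label{cor1}
Let Assumption \ref{as2} hold, and fix $0<\varepsilon\le1/2$ and $C>0$. Even on the networks of Theorem \ref{thm2}, no randomized polynomial-time algorithm meets either of the following guarantees with probability at least $2/3$.

1)~It returns a cover with $D_{\max}=O((D^*)^{3/2-\varepsilon}\log^CN)$.

2)~For large $N$, it returns a cover with $D_{\rm av}<2^{\sqrt{\log N}}$ whenever a cover with $D_{\rm av}\le5$ exists.
\end{cor}

\begin{IEEEproof}
A proposed cover and its loads can be checked in polynomial time. Since $D\ge2^{\sqrt{\log N}}$, the quantity $D^\varepsilon$ eventually exceeds every fixed power of $\log N$. In case 1) of Theorem \ref{thm2}, either guarantee would therefore produce a cover that cannot exist in case 2).
\end{IEEEproof}

\begin{rem}
The hard networks have $\kappa=1$, so Theorems \ref{thm1} and \ref{thm2} agree up to a power of $\log N$. Both concern the architecture of \cite{XLS}, in which all members of a set estimate one another. Theorem \ref{thm2} makes no claim about architectures that give each estimated quantity its own subnetwork, as in \cite{BG}.
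\end{rem}

\section{Conclusions}\label{sec5}

For physical networks of bounded degeneracy, a cover-based distributed observer with maximum load $O((D^*)^{3/2}\log^3N)$ can be designed in polynomial time. Under Assumption \ref{as2}, no polynomial-time design has a smaller exponent. Neither a tree-shaped plant nor a network similarity close to one removes this obstacle. For unrestricted physical networks, our results place the best exponent between $3/2$ and $5/3$ under the same assumption, and its exact value remains open.

\end{document}
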